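# Sharp Frobenius Error Bounds for Large-Scale Nyström Approximation with Oversampling up to the Target Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström scheme of Li, Kwok and Lu samples $m$ columns of an $n\times n$ positive semidefinite matrix $G$ uniformly, and factorizes the inner submatrix by $q$ steps of randomized power iteration with $k+p$ vectors. Its Frobenius norm guarantee covers only $q=1$ and does not vanish as $m$ grows. In this paper, we determine how far that guarantee can be improved when $0\le p\le k$. As in the original analysis, the output has rank at most $k+p$ and is compared with the best rank-$k$ approximation. We show that the worst-case expected excess error, in units of $n\max_i G_{ii}$, is within absolute constant factors of

$$\min\Big\{\frac1{\sqrt m},\ \frac{k^{3/2}}{pm}\Big\}+\frac{1}{q\sqrt k}\Big(1+\frac{qp}{k}\Big)^{-3/2}\Big(\frac{k}{k+p}\Big)^{3q/2}.$$

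No eigengap or incoherence is assumed, and no logarithmic factor is lost. The first term is a lower bound for every rule that selects $k+p$ directions from the inner submatrix, and an exact inner SVD attains it. In particular, for fixed $k$, keeping one extra direction changes the optimal rate from $m^{-1/2}$ to $m^{-1}$.

## 1. Introduction

Kernel methods and spectral embeddings rely on low-rank approximations of matrices that are often too large to be formed. The Nyström method (Williams & Seeger, 2001) builds such an approximation from $m$ sampled columns and a factorization of an $m\times m$ submatrix $W$. When $m$ is large, this factorization is itself expensive. Li et al. (2010) therefore proposed to compute it with the randomized SVD of Halko et al. (2011), using $p$ extra vectors and $q$ power steps.

The scheme was evaluated in the Frobenius norm, but its analysis in that norm is weak. The bound is restricted to $q=1$, and its additive term exceeds $\|G\|_F$, so the zero matrix satisfies it too. This leaves three questions. How many columns are needed? How many power steps are needed? Could a different treatment of $W$ make better use of the same columns?

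In this paper, we answer these questions up to absolute constants, for the worst-case expected excess error and for $0\le p\le k$. The main finding concerns oversampling. It was introduced to make the inner SVD reliable, but it also reduces the error due to column sampling. Without it, no choice of directions based on $W$ beats the rate $m^{-1/2}$. With it, the optimal rate is $k^{3/2}/(pm)$ once $m\ge k^3/p^2$. The randomized inner SVD adds a second term that does not depend on $m$, and we find its exact order too.

The paper proceeds as follows. Section 2 reviews the algorithms and the known bounds. Section 3 states the results, Section 4 discusses their implications, and Section 5 concludes. All proofs are in the appendices.

**Notations** For a symmetric matrix $A$, $\lambda_j(A)$ is its $j$th largest eigenvalue, $A_+$ is its positive part, and $A^+$ is its pseudo-inverse. We write $A\preceq B$ if $B-A$ is positive semidefinite (psd). Projectors are orthogonal, and $P^\perp=I-P$. The best rank-$k$ approximation of $G$ is $G_k$, and $G^*=\max_iG_{ii}$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants. Throughout,

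$$k\ge1,\qquad 0\le p\le k,\qquad \ell=k+p\le m\le n,\qquad q\ge1. \tag{1}$$

## 2. Related Works

### 2.1. Nyström Method

Let $C$ consist of $m$ columns of the psd matrix $G$, sampled uniformly without replacement, and let $W$ be the corresponding principal submatrix. The standard rank-$k$ Nyström approximation is $CW_k^+C^T$.

Building on Drineas & Mahoney (2005), Kumar et al. (2012) bounded its excess Frobenius error by $O((k/m)^{1/4})\,nG^*$. Mahdavi et al. (2012) obtained the rate $m^{-1/2}$ under a large eigengap, and Gittens & Mahoney (2016) gave bounds that depend on coherence. Wang & Zhang (2013) proved a lower bound of order $(\sqrt k/m)\,nG^*$ for the standard method. Relative-error guarantees are available with non-uniform sampling (Musco & Woodruff, 2017), which is outside our setting.

### 2.2. Nyström Method with a Randomized Inner SVD

For a matrix $Q$ with $m$ rows, define

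$$\hat G=CQ(Q^TWQ)^+Q^TC^T. \tag{2}$$

Li et al. (2010) choose $Q$ as in Algorithm 1. This is the form in their equation (6), to which their theorems refer. Their pseudocode replaces $Q^TWQ$ by an estimate, and we do not analyze that variant.

> **Algorithm 1** Nyström with a randomized inner SVD (Li et al., 2010).
> 1. Sample $m$ columns uniformly without replacement, and form $C$ and $W$.
> 2. Draw an $m\times\ell$ standard Gaussian matrix $\Omega$.
> 3. Let $Q$ be an orthonormal basis of $\mathrm{ran}(W^q\Omega)$.
> 4. Return $\hat G$ in (2).

For $q=1$ and $p\ge2$, their Theorem 2 states that

$$\mathbb E\|G-\hat G\|_F\le\frac{2\ell}{\sqrt{p-1}}\|G-G_k\|_F+\Big(1+\frac{4\ell}{\sqrt{m(p-1)}}\Big)nG^*.$$

### 2.3. Oversampling and Power Iteration

Power iteration on a fully accessible matrix has been analyzed by Gu (2015), Musco & Musco (2015) and Tropp & Webber (2023). Epperly & Webber (2026) give sharp Frobenius bounds for the randomized SVD without power steps, and Chenakkod & Dereziński (2026) study power steps on a sketched matrix.

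For the reconstruction error of PCA, slow rates are known in general and fast rates under spectral conditions (Blanchard et al., 2007; Reiß & Wahl, 2020). Haas et al. (2026) improve subspace angle bounds by enlarging the estimated subspace, which widens the relevant gap. Our fast rate requires no gap. To our knowledge, neither this rate nor the joint dependence on $(k,p,m,q)$ has been determined before.

## 3. Error Analysis

### 3.1. Inner Solvers

An *inner solver* is any rule, possibly randomized and of unlimited cost, that maps $W$ to a matrix $Q$ with $m$ rows and at most $\ell$ columns. Its worst-case excess error is

$$\Delta=\sup_{n\ge m}\ \sup_{G\succeq0,\,G\ne0}\ \frac{\mathbb E\|G-\hat G\|_F-\|G-G_k\|_F}{nG^*},$$

where $\hat G$ is given by (2). Exact SVD, power iteration and block Krylov methods all define inner solvers. Let

$$\varepsilon_{\rm col}=\min\Big\{\frac1{\sqrt m},\frac{k^{3/2}}{pm}\Big\},\qquad \varepsilon_{\rm pow}=\frac{1}{q\sqrt k}\Big(1+\frac{qp}{k}\Big)^{-3/2}\Big(\frac{k}{\ell}\Big)^{3q/2},$$

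with $\varepsilon_{\rm col}=m^{-1/2}$ when $p=0$.

### 3.2. Error from Column Sampling

The first result limits what any treatment of $W$ can achieve.

**Theorem 1.** *Under (1), every inner solver has $\Delta\ge\varepsilon_{\rm col}/1728$.*

This limit is attained when $Q$ holds the $\ell$ leading eigenvectors of $W$.

**Theorem 2.** *Under (1), the standard Nyström approximation $\hat G=CW_\ell^+C^T$ has $\Delta\asymp\varepsilon_{\rm col}$.*

The reason for the fast rate is as follows. Sampling is harmful when it confuses the leading $k$ eigenvalues with those just below them. In that situation, the $p$ extra directions capture eigenvalues of comparable size, and this gain offsets the loss. Similar dichotomies appear in gap-free analyses of iterative methods (Musco & Musco, 2015; Bakshi et al., 2022). The difficulty here is to control the sampling noise without paying for the largest eigenvalues or for the dimension. This is done in Lemmas 3 and 4.

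### 3.3. Error with the Randomized Inner SVD

Our main theorem shows that the two sources of error add.

**Theorem 3.** *Under (1), Algorithm 1 has $\Delta\asymp\varepsilon_{\rm col}+\varepsilon_{\rm pow}$.*

Thus the factor $2\ell/\sqrt{p-1}$ in the original bound can be replaced by 1. The additive term can be replaced by a constant times $(\varepsilon_{\rm col}+\varepsilon_{\rm pow})nG^*$, and with leading factor 1 it can be no smaller. Table 1 compares the bounds.

*Table 1.* Bounds on the excess Frobenius error, in units of $nG^*$. The last three rows are worst-case bounds under (1).

| METHOD | BOUND | SOURCE |
|---|---|---|
| Exact SVD, rank $k$ | $O((k/m)^{1/4})$ | Kumar et al. (2012) |
| Exact SVD, rank $k$, large eigengap | $O(m^{-1/2})$ | Mahdavi et al. (2012) |
| Algorithm 1, $q=1$ | an upper bound exceeding 1 | Li et al. (2010) |
| Any inner solver | $\Omega(\varepsilon_{\rm col})$ | Theorem 1 |
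| Exact SVD, rank $k+p$ | $\Theta(\varepsilon_{\rm col})$ | Theorem 2 |
| Algorithm 1 | $\Theta(\varepsilon_{\rm col}+\varepsilon_{\rm pow})$ | Theorem 3 |

All the lower bounds use block diagonal matrices with all-ones blocks. These have unit diagonal, and are limits of Gaussian kernel matrices on tight, well-separated clusters.

## 4. Implications

### 4.1. Number of Columns

For $0<\epsilon\le k^{-1/2}$, the best inner solver reaches $\Delta\le\epsilon$ with a number of columns of exact order

$$\min\{\epsilon^{-2},\ k^{3/2}/(p\epsilon)\}.$$

With $p=k$, this is $\sqrt k/\epsilon$. The extra directions have to be kept. If the inner factorization is truncated to $k$ components, it becomes an inner solver with $p=0$, and Theorem 1 gives $\Delta\gtrsim m^{-1/2}$.

### 4.2. Number of Power Steps

For $p=0$, or for $q\le k/p$, we have $\varepsilon_{\rm pow}\asymp1/(q\sqrt k)$. In particular, with the choice $q=2$ in the experiments of Li et al., $\Delta\asymp k^{-1/2}$ however many columns are sampled. The accuracy they observe therefore depends on the spectra of their data.

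For $p\ge1$, the decay becomes geometric beyond $k/p$ steps. Since $(k/\ell)^{3q/2}\le e^{-qp/k}$, the condition

$$q\ge\frac kp\log\Big(e+\frac{mp^2}{k^3}\Big)$$

implies $\varepsilon_{\rm pow}\le\varepsilon_{\rm col}$. Algorithm 1 is then worst-case optimal among all inner solvers, up to a constant factor.

## 5. Conclusion

For oversampling $0\le p\le k$, we determined the order of the worst-case expected excess Frobenius error of the Nyström method, with either an exact or a randomized inner SVD. We also showed that no inner solver improves on the sampling term. The constants in our proofs are large and have not been optimized. The results do not cover $p>k$, and Theorem 1 does not cover methods that choose their directions by examining all of $C$.

## A. Existing Results

**Proposition 1.** *(Hoeffding, 1963, Theorem 4; for matrices, Gross & Nesme, 2010) Let $f$ be a real convex function on symmetric matrices, and let $M$ be the sum of $m$ uniform samples from a finite list of such matrices. Then $\mathbb Ef(M)$ is no larger for sampling without replacement than with replacement.*

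**Proposition 2.** *(Tropp, 2012, Lemma 3.4) For independent bounded random symmetric matrices $M_i$,*
$$\mathbb E\,\mathrm{Tr}\exp\Big(\sum_iM_i\Big)\le\mathrm{Tr}\exp\Big(\sum_i\log\mathbb Ee^{M_i}\Big).$$

We also use three textbook facts.

1. (Interlacing) If $A\succeq0$ and $P$ is a projector of rank at most $r$, then $\lambda_{j+r}(A)\le\lambda_j(P^\perp AP^\perp)\le\lambda_j(A)$.
2. If $g_1,\dots,g_d\in\mathbb R^\ell$ are independent standard Gaussian vectors and $d>\ell+1$, then $\mathbb E\,\mathrm{Tr}(\sum_ig_ig_i^T)^{-1}=\ell/(d-\ell-1)$.
3. If two distributions have affinity $a=\sum_j\sqrt{\pi_j\pi_j'}$, then their $m$-fold products have total variation distance at most $\sqrt{1-a^{2m}}$.

## B. Preliminaries

Scale $G$ so that $G^*=1$, and write $G=X^TX$, padding $X$ with zero rows so that it has at least $3\ell$ rows. Its columns have norm at most 1. Let $\hat X$ hold the sampled columns, and set
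$$\Sigma=XX^T/n,\qquad\hat\Sigma=\hat X\hat X^T/m.$$
Both matrices have trace at most 1. For a psd matrix $A$ and a projector $P$, define
$$F(A)^2=\sum_{j>k}\lambda_j(A)^2,\qquad S(A)^2=\sum_{k<j\le\ell}\lambda_j(A)^2,\qquad D(A,P)=\|P^\perp AP^\perp\|_F^2-F(A)^2.$$
Let $F_\epsilon(A)^2$ be the part of the sum $F(A)^2$ with $\lambda_j(A)>\epsilon$.

If $P$ projects onto $\mathrm{ran}(\hat XQ)$, then (2) gives $\hat G=X^TPX$. Hence
$$\|G-\hat G\|_F=n\|P^\perp\Sigma P^\perp\|_F,\qquad\|G-G_k\|_F=nF(\Sigma).$$
By Jensen's inequality, for fixed $A$ and $\delta\ge0$,
$$\mathbb ED(A,P)\lesssim\delta F(A)+\delta^2\quad\Longrightarrow\quad\mathbb E\|P^\perp AP^\perp\|_F-F(A)\lesssim\delta. \tag{3}$$

The slow rate comes from an elementary observation.

**Lemma 1.** *For any random projector $P$,*
$$\mathbb E\|P^\perp\Sigma P^\perp\|_F-F(\Sigma)\le\mathbb E\big[\|P^\perp\hat\Sigma P^\perp\|_F-F(\hat\Sigma)\big]+2/\sqrt m.$$

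*Proof.* The maps $A\mapsto\|P^\perp AP^\perp\|_F$ and $A\mapsto F(A)$ are 1-Lipschitz in the Frobenius norm. By Proposition 1, $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le1/m$. □

For Algorithm 1, put
$$s=2q+1,\qquad z=\frac{sp}{\ell},\qquad\rho=\frac{(k/\ell)^{s/2}}{1+z},\qquad\psi=\frac{\rho^{3/2}}{s\sqrt k}.$$
Since $p\le k$, we have $\psi\asymp\varepsilon_{\rm pow}$ and
$$\max\Big\{e^{-2z},\frac{2^{-s/2}}{1+s}\Big\}\le\rho\le\frac{e^{-z/2}}{1+z}. \tag{4}$$

Moreover, $\hat XW^q\Omega=(\hat X\hat X^T)^q\hat X\Omega$. So, given the sample, $P$ is distributed as the projector onto $\mathrm{ran}(A^{s/2}\Gamma)$, where $A=\hat\Sigma$ and $\Gamma$ is standard Gaussian with $\ell$ columns. In an eigenbasis of $A$, with eigenvalues $\lambda_j$, let $g_j^T$ be the rows of $\Gamma$ and let $w_j=\lambda_j^s$. If $\mathrm{rank}(A)\ge\ell$, then almost surely
$$P_{jj}=w_jg_j^TB^{-1}g_j,\qquad B=\sum_iw_ig_ig_i^T. \tag{5}$$

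## C. Proofs of the Lower Bounds

Let $\pi_1,\dots,\pi_N>0$ have sum at most 1. Draw $m$ independent labels, each equal to $j$ with probability $\pi_j$ and to 0 otherwise. Let $W$ have unit diagonal, with an off-diagonal entry equal to 1 if the two labels agree and are nonzero, and 0 otherwise. Let $X'\in\mathbb R^{N\times m}$ have the column $e_j$ for label $j\ge1$ and a zero column for label 0.

**Lemma 2.** *Run an inner solver on this $W$, and let $P$ project onto $\mathrm{ran}(X'Q)$. With $\Sigma=\mathrm{diag}(\pi)$, the solver has $\Delta\ge\mathbb E\|P^\perp\Sigma P^\perp\|_F-F(\Sigma)$.*

*Proof.* Let $X_0$ consist of $\lfloor n\pi_j\rfloor$ copies of $e_j\in\mathbb R^N$ for each $j$. Complete it to a matrix $X$ with $n$ columns by adding distinct new basis vectors, all labeled 0, and let $G=X^TX$. The inner submatrix is then the stated function of the sampled labels.

The compression to $\mathbb R^N$ of the projector onto $\mathrm{ran}(\hat XQ)$ is a psd contraction with range $\mathrm{ran}(X'Q)$, so it is at most $P$. The principal submatrix of $G-\hat G$ indexed by the columns of $X_0$ therefore dominates $X_0^TP^\perp X_0$. Hence $\|G-\hat G\|_F\ge\|P^\perp X_0X_0^TP^\perp\|_F$.

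As $n\to\infty$, we have $X_0X_0^T/n\to\Sigma$ and $\|G-G_k\|_F/n\to F(\Sigma)$, and the sampled labels converge in total variation to independent labels. □

**Proof of Theorem 1:**

First let $p\ge k/24$. Take $N=k$ and $\pi_j=1/(2m)$, so that $F(\Sigma)=0$. The number $U$ of labels in $\{1,\dots,k\}$ that are never drawn has mean at least $k/2$. Each such label has $Pe_j=0$. Thus
$$\Delta\ge\frac{\mathbb E\sqrt U}{2m}\ge\frac{\mathbb EU}{2m\sqrt k}\ge\frac{\sqrt k}{4m}\ge\frac{\varepsilon_{\rm col}}{96}.$$

Now let $p<k/24$. We use Assouad's method. Put
$$\gamma=\max\{24p/k,\sqrt{k/m}\}\le1,\qquad\theta=\frac1{3m\gamma^2}\le\frac1{3k}.$$
Take $2k$ labels $(i,\pm)$ with $1\le i\le k$. For uniformly random signs $\xi_i$, let $\Pi$ project onto the coordinates $(i,\xi_i)$, and let $\Sigma=\theta(I+\gamma\Pi)$. Then $\mathrm{Tr}\,\Sigma\le1$, $F(\Sigma)=\theta\sqrt k$, and
$$\|P^\perp\Sigma P^\perp\|_F^2\ge\theta^2(k-p+Y),\qquad Y=2\gamma\big(k-\mathrm{Tr}(P\Pi)\big)\in[0,2k].$$

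Write
$$\mathrm{Tr}(P\Pi)=\tfrac12\mathrm{Tr}\,P+\tfrac12\sum_i\xi_if_i,$$
where $f_i\in[-1,1]$ is the diagonal entry of $P$ at $(i,+)$ minus that at $(i,-)$. Two label distributions that differ only in $\xi_i$ have affinity $1-\theta(\sqrt{1+\gamma}-1)^2\ge1-\theta\gamma^2/4$. Their $m$-fold products are within total variation distance $\sqrt{m\theta\gamma^2/2}<1/2$, so $\mathbb E\xi_if_i\le1/2$. Hence $\mathbb E\,\mathrm{Tr}(P\Pi)\le\ell/2+k/4\le7k/8$, and $\mathbb EY\ge\gamma k/4$.

Finally,
$$\sqrt{k-p+Y}-\sqrt k=\frac{Y-p}{\sqrt{k-p+Y}+\sqrt k}\ge\frac{Y/3-p}{\sqrt k}.$$
Since $p\le\gamma k/24$, some fixed choice of signs gives
$$\Delta\ge\frac{\theta\gamma\sqrt k}{24}=\frac{\sqrt k}{72m\gamma}\ge\frac{\varepsilon_{\rm col}}{1728}.\qquad\square$$

**Proof of the lower bound in Theorem 3:**

By Theorem 1, it suffices to show $\Delta\gtrsim\psi$. Put
$$d=\lceil1000\ell/\rho\rceil,\qquad\Lambda=\sqrt{\tfrac\ell k\big(1+\tfrac1s\big)},\qquad\theta=\frac1{k\Lambda+d}\ge\frac1{2d},\qquad\mu=m\theta.$$
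If $\mu<32s^2(1+z)$, then $m\lesssim s^2(1+z)k/\rho$. By (4),
$$\frac1{\sqrt m}\gtrsim\frac{\sqrt{\rho/(1+z)}}{s\sqrt k}\ge\psi,\qquad\frac{k^{3/2}}{pm}\gtrsim\frac{\rho}{s\sqrt k(1+z)^2}\gtrsim\psi,$$
and Theorem 1 finishes the proof. So assume $\mu\ge32s^2(1+z)$.

Take $k$ heavy labels of probability $\Lambda\theta$ and $d$ light labels of probability $\theta$. These probabilities sum to 1. Let $\Pi$ project onto the heavy coordinates, and let $a=\mathrm{Tr}(P\Pi)$. Then $F(\Sigma)=\theta\sqrt d$, and
$$\begin{aligned}\theta^{-2}\|P^\perp\Sigma P^\perp\|_F^2&=\mathrm{Tr}\,P^\perp+2(\Lambda-1)(k-a)+(\Lambda-1)^2\|\Pi-\Pi P\Pi\|_F^2\\&\ge d-\ell+k\Lambda^2-2\Lambda(\Lambda-1)a\\&\ge d+\frac\ell s-Y,\qquad\text{where } Y=\frac{2\ell(1+z)a}{sk}.\end{aligned}$$
The last step uses $\Lambda(\Lambda-1)\le\Lambda^2-1=\ell(1+z)/(sk)$.

We now bound $\mathbb Ea$. Let $m_j$ count the occurrences of label $j$. By scale invariance, (5) applies with $w_j=m_j^s$. Call a light label *good* if $m_j\ge(1-1/s)\mu$, in which case $w_j\ge\mu^s/4$. By Chebyshev's inequality, a light label fails to be good with probability at most $s^2/\mu$. By Markov's inequality, at least $d/2$ light labels are good, except with probability $2s^2/\mu\le1/(16(1+z))$.

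On that event, keep only the good labels in $B$. For a heavy label $j$, the second fact in Appendix A gives
$$\mathbb E[P_{jj}\mid\text{labels}]\le16(m_j/\mu)^s\ell/d.$$
The count $m_j$ is binomial with mean $\nu=\Lambda\mu\ge32s^2$, so
$$\mathbb E(m_j/\nu)^s\le\mathbb Ee^{s(m_j-\nu)/\nu}\le e^{s^2/\nu}\le2.$$
Also, $\Lambda^s\le\sqrt e/(\rho(1+z))$. Therefore
$$\mathbb EP_{jj}\le\frac{1/16+32\sqrt e/1000}{1+z}\le\frac1{8(1+z)},$$
and $\mathbb EY\le\ell/(4s)$.

Let $u=d+\ell/s$. Using $\sqrt{(u-Y)_+}\ge\sqrt u-Y/\sqrt u$ and $\sqrt u-\sqrt d\ge\ell/(2s\sqrt u)$, Lemma 2 gives
$$\Delta\ge\frac{\theta\ell}{4s\sqrt u}\gtrsim\frac{\ell}{sd^{3/2}}\gtrsim\psi.\qquad\square$$

## D. Error Analysis for Column Sampling

Write $F=F(\Sigma)$ and $N=\hat\Sigma-\Sigma$, and let $\Pi$ project onto $k$ leading eigenvectors of $\Sigma$. Let $r=2\ell$, and let $\|M\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values of $M$.

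Call $Z$ *admissible* if $Z\succeq0$, $\mathrm{rank}(Z)\le r$ and $\|Z\|_F\le1$. For symmetric $M$, the supremum of $\mathrm{Tr}(MZ)$ over admissible $Z$ is $\|M_+\|_{(r)}$. For $0<\eta\le1/2$, define
$$\beta(\eta)=\sup_{Z\text{ admissible}}\big\{|\mathrm{Tr}(NZ)|-\eta\,\mathrm{Tr}(\Sigma Z)\big\}=\max_\pm\|(\pm N-\eta\Sigma)_+\|_{(r)}.$$
This is a nonnegative convex function of $\hat\Sigma$. It is a variant of the additive-multiplicative approximation of Cohen et al. (2017), in which averaging over $r$ eigenvalues avoids a logarithm.

### D.1. From the Sample to the Full Matrix

Let $T^2=\sum_{k<j\le3\ell}\lambda_j(\hat\Sigma)^2$. For a projector $P$ of rank at most $\ell$, interlacing gives
$$\|P^\perp\hat\Sigma P^\perp\|_{(r)}^2\le\|P^\perp\hat\Sigma P^\perp\|_F^2-\sum_{j>3\ell}\lambda_j(\hat\Sigma)^2=D(\hat\Sigma,P)+T^2.$$
Thus $R=(D(\hat\Sigma,P)+2T^2)^{1/2}$ is well defined, and it bounds both $T$ and $\|P^\perp\hat\Sigma P^\perp\|_{(r)}$.

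**Lemma 3.** *There is an absolute constant $c_0\ge1$ such that, for every projector $P$ of rank at most $\ell$ and with $\beta=\beta(\eta)$,*
$$D(\Sigma,P)\le D(\hat\Sigma,P)+c_0(\eta R^2+\beta R+\beta^2).$$

*Proof.* Let $V$ project onto $\ker P\cap\ker\Pi$. For $U\in\{P^\perp,\Pi^\perp\}$, put
$$L_U(A)=UAU-VAV=(U-V)AU+VA(U-V).$$
The map $L_U$ is an orthogonal projection for the Frobenius inner product. Since $U-V$ has rank at most $\ell$, its values have rank at most $r$. Also, $\|UAU\|_F^2=\|VAV\|_F^2+\|L_U(A)\|_F^2$. Together with $\|\Pi^\perp\hat\Sigma\Pi^\perp\|_F\ge F(\hat\Sigma)$, this gives
$$\begin{aligned}D(\Sigma,P)&=\|L_{P^\perp}(\Sigma)\|_F^2-\|L_{\Pi^\perp}(\Sigma)\|_F^2,\\D(\hat\Sigma,P)&\ge\|L_{P^\perp}(\hat\Sigma)\|_F^2-\|L_{\Pi^\perp}(\hat\Sigma)\|_F^2.\end{aligned} \tag{6}$$

Let $R_U=\|U\Sigma U\|_{(r)}$. Interlacing between $U\Sigma U$ and $V\Sigma V$ gives $\|L_U(\Sigma)\|_F\le R_U$. If $L_U(N)\ne0$, let $Z=L_U(N)/\|L_U(N)\|_F$. Its positive and negative parts are admissible and supported on $\mathrm{ran}(U)$, so
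$$\|L_U(N)\|_F=\mathrm{Tr}(NZ)\le2(\eta R_U+\beta).$$
Consequently,
$$\big|\|L_U(\hat\Sigma)\|_F^2-\|L_U(\Sigma)\|_F^2\big|\lesssim\eta R_U^2+\beta R_U+\beta^2. \tag{7}$$

It remains to bound $R_U$. Every admissible $Z$ satisfies $\mathrm{Tr}(\Sigma Z)\le2(\mathrm{Tr}(\hat\Sigma Z)+\beta)$. Hence, for every projector $U'$,
$$\|U'\Sigma U'\|_{(r)}\le2(\|U'\hat\Sigma U'\|_{(r)}+\beta).$$
Taking $U'=P^\perp$ gives $R_{P^\perp}\le2(R+\beta)$. Next let $U'$ project onto the complement of $k$ leading eigenvectors of $\hat\Sigma$. By interlacing,
$$R_{\Pi^\perp}\le\|U'\Sigma U'\|_{(r)}\le2(T+\beta)\le2(R+\beta).$$
The result follows from (6) and (7). □

### D.2. Size of the Sampling Noise

**Lemma 4.** *For $0<\eta\le1/2$,*
$$\text{(a)}\quad\mathbb E\beta(\eta)^2\lesssim\frac{k}{\eta^2m^2}\log^2\Big(e+\frac{\eta^2m}{k}\Big),\qquad\qquad\text{(b)}\quad\mathbb E\beta(\eta)^2\lesssim\frac{k}{\eta^2m^2}+\frac{\sqrt k\,F}{m}.$$

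*Proof.* By Proposition 1, we may take the sampled columns $x_i$ to be independent copies of a vector $x$ with $\|x\|\le1$ and $\mathbb Exx^T=\Sigma$.

(a) We have
$$\log\mathbb Ee^{\pm\eta xx^T}\preceq\mathbb Ee^{\pm\eta xx^T}-I\preceq(\pm\eta+\eta^2)\Sigma.$$
Let $M=\eta m(\pm N-\eta\Sigma)$. Proposition 2, with one deterministic summand, gives
$$\mathbb E\,\mathrm{Tr}\,e^M\le\mathrm{Tr}\,I. \tag{8}$$
Following Hsu et al. (2012), use $\phi(u)=e^u-1-u\ge0$. By (8), $\mathbb E\,\mathrm{Tr}\,\phi(M)\le-\mathbb E\,\mathrm{Tr}\,M\le\eta^2m$.

Let $u_1,\dots,u_r$ be the $r$ largest eigenvalues of $M_+$. Since $e^u\le2+2\phi(u)$, we get $\mathbb E\frac1r\sum_je^{u_j}\le2+2\eta^2m/r$. The function $y\mapsto\log^2(e+y)$ is concave for $y\ge0$, so
$$\mathbb E\sum_ju_j^2\le r\log^2(e+2+2\eta^2m/r).$$
Summing over the two signs proves (a).

(b) Put $a=\Pi x$ and $t=\Pi^\perp x$. Split $N$ into blocks according to $\Pi$ and $\Pi^\perp$, and let $Z$ be admissible.

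*Leading block.* Apply (8) to $a$ in its $k$-dimensional space, with $\eta/2$ in place of $\eta$. Since $u_+^2\le e^u$,
$$|\mathrm{Tr}(N_{11}Z)|\le\tfrac\eta2\mathrm{Tr}(\Sigma Z)+\beta_1,$$
where $\beta_1$ does not depend on $Z$ and $\mathbb E\beta_1^2\lesssim k/(\eta m)^2$.

*Off-diagonal blocks.* Let $\Sigma_1=\Sigma+I/m$, restricted to $\mathrm{ran}(\Pi)$. Put $y=\Sigma_1^{-1/2}a$ and $K=\frac1m\sum_iy_it_i^T$. Since $\mathbb Eat^T=0$, we have $N_{12}=\Sigma_1^{1/2}K$, and
$$\pm(N_{12}+N_{21})\preceq\tfrac\eta2\Sigma_1+\tfrac2\eta K^TK.$$
Thus
$$|\mathrm{Tr}((N_{12}+N_{21})Z)|\le\tfrac\eta2\mathrm{Tr}(\Sigma Z)+\tfrac{\sqrt k}{m}+\tfrac2\eta\|K^TK\|_F.$$

We have $\mathbb Eyy^T\preceq\Pi$ and $\|y\|^2\le1/(\lambda_k(\Sigma)+1/m)$. Since $\mathbb Ett^T\preceq\lambda_k(\Sigma)I$, the matrix $\mathbb E\|y\|^2tt^T$ has spectral norm at most 1. Its trace is at most $k$. In the expansion of $\mathbb E\,\mathrm{Tr}(K^TK)^2$, a term vanishes if some index occurs only once. With $y'$ an independent copy of $y$, the remaining terms give
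$$m^4\,\mathbb E\|K^TK\|_F^2\le m\,\mathbb E\|y\|^4+m^2\big\|\mathbb E\|y\|^2tt^T\big\|_F^2+2m^2\,\mathbb E(y^Ty')^2\le4m^2k.$$

*Trailing block.* Let $\Sigma_2=\mathbb Ett^T$, so that $\|\Sigma_2\|_F=F$, and let $M_i=t_it_i^T-\Sigma_2$. Then
$$N_{22}^2=\frac1{m^2}\sum_iM_i^2+J,\qquad J=\frac1{m^2}\sum_{i<j}(M_iM_j+M_jM_i).$$
The summands of $J$ are uncorrelated and $\mathbb EM_i^2\preceq\Sigma_2$, so $\mathbb E\|J\|_F^2\le2F^2/m^2$. Moreover,
$$M_i^2\preceq2t_it_i^T+2\Sigma_2=2M_i+4\Sigma_2,\qquad\tfrac2mN_{22}\preceq\tfrac12N_{22}^2+\tfrac2{m^2}I.$$
It follows that $N_{22}^2\preceq\frac4{m^2}I+\frac8m\Sigma_2+2J$. Summing the $r$ largest eigenvalues,
$$\mathbb E\|N_{22}\|_{(r)}^2\le\frac{4r}{m^2}+\sqrt r\Big(\frac{8F}m+2\,\mathbb E\|J\|_F\Big)\lesssim\frac k{m^2}+\frac{\sqrt k\,F}m.$$

The three parts give $\beta(\eta)\le\beta_1+\frac{\sqrt k}m+\frac2\eta\|K^TK\|_F+\|N_{22}\|_{(r)}$, which proves (b). □

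The quantity $F(\hat\Sigma)^2$ can exceed $F^2$ by about $1/m$, which is too much for the fast rate. The next lemma shows that discarding eigenvalues below $2/m$ removes this problem.

**Lemma 5.** $\mathbb EF_{2/m}(\hat\Sigma)^2\le4F^2$.

*Proof.* By interlacing,
$$F_{2/m}(\hat\Sigma)^2\le4\|(\Pi^\perp\hat\Sigma\Pi^\perp-I/m)_+\|_F^2.$$
The right side is convex in $\hat\Sigma$, so we may again sample independently. The nonzero eigenvalues of $\Pi^\perp\hat\Sigma\Pi^\perp$ are those of the Gram matrix $[t_i^Tt_j/m]$. This matrix is at most $I/m+O$, where $O$ is its off-diagonal part. The right side is thus at most $4\|O\|_F^2$, and $\mathbb E\|O\|_F^2\le\mathbb E(t^Tt')^2=F^2$, where $t'$ is an independent copy of $t$. □

### D.3. The Gain from Oversampling

For $p\ge1$, $0<\alpha\le1/2$, and a random projector $P$ of rank at most $\ell$, define
$$b=\frac{k^{3/2}}{pm},\qquad Y_\alpha=\Big(\mathbb E\big[D(\hat\Sigma,P)+\alpha S(\hat\Sigma)^2\big]\Big)_+,\qquad\bar R^2=\mathbb ER^2.$$

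**Lemma 6.** *There are absolute constants $c_1,c_2>0$ such that*
$$\bar R^2\lesssim Y_{1/2}+F^2+b^2, \tag{9}$$
$$\mathbb ED(\Sigma,P)\le2Y_{1/2}+c_1(b^2+bF+b\bar R)-c_2\frac pk\bar R^2, \tag{10}$$
$$\mathbb ED(\Sigma,P)\le2Y_\alpha+c_1(b_\alpha\bar R+b_\alpha^2),\qquad b_\alpha=\frac b\alpha\log\Big(e+\frac{\alpha^2p^2m}{k^3}\Big). \tag{11}$$

*Proof.* We have $T^2\le F_{2/m}(\hat\Sigma)^2+12\ell/m^2$ and $k/m^2\le b^2$. So (9) follows from Lemma 5.

The sum $T^2$ has at most $5k$ non-increasing terms, and its first $p$ terms form $S(\hat\Sigma)^2$. Hence $T^2\le(5k/p)S(\hat\Sigma)^2$. Choose $\eta=\alpha p/(20c_0k)$. Then
$$D(\hat\Sigma,P)+2c_0\eta R^2\le(1+2c_0\eta)\big(D(\hat\Sigma,P)+\alpha S(\hat\Sigma)^2\big).$$
Let $\bar\beta^2=\mathbb E\beta(\eta)^2$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb ED(\Sigma,P)\le2Y_\alpha+c_0(\bar\beta\bar R+\bar\beta^2-\eta\bar R^2).$$
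Lemma 4(a) gives $\bar\beta\lesssim b_\alpha$, which proves (11).

For $\alpha=1/2$, Lemma 4(b) gives $\bar\beta\le c(b+\sqrt{\eta bF})$ for an absolute constant $c$. Since $c\sqrt{\eta bF}\,\bar R\le\eta\bar R^2/2+c^2bF/2$, we obtain (10). □

**Proof of Theorem 2:**

The lower bound is Theorem 1. For the upper bound, $P$ projects onto $\min\{\ell,\mathrm{rank}(\hat\Sigma)\}$ leading eigenvectors of $\hat\Sigma$, so $D(\hat\Sigma,P)=-S(\hat\Sigma)^2$. Lemma 1 gives $\Delta\le2/\sqrt m$. If $p\ge1$, then $Y_{1/2}=0$, and (9) and (10) give $\mathbb ED(\Sigma,P)\lesssim bF+b^2$. By (3), $\Delta\lesssim b$. □

## E. Error Analysis for the Randomized Inner SVD

### E.1. Power Iteration on a Fixed Matrix

Fix a psd matrix $A$ with $\mathrm{Tr}\,A\le1$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $P$ project onto $\mathrm{ran}(A^{s/2}\Gamma)$. If $\mathrm{rank}(A)\le\ell$, then $P^\perp AP^\perp=0$ almost surely, and Proposition 3 below is trivial. We therefore assume $\mathrm{rank}(A)>\ell$.

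The idea is to compare each $\lambda_j$ with a random threshold determined by $\mathrm{Tr}\,B^{-1}$, with $B$ as in (5). It is motivated by the resolvent formulas for expected projections of Dereziński et al. (2020). Define
$$B_j=B-w_jg_jg_j^T,\qquad\tau=\mathrm{Tr}\,B^{-1},\qquad\tau_j=\mathrm{Tr}\,B_j^{-1},\qquad v_j=g_j^TB_j^{-1}g_j/\tau_j.$$
Given the other rows of $\Gamma$, the variable $v_j$ is a convex combination of independent $\chi_1^2$ variables. So it has mean 1, and for convex $f$ the conditional mean of $f(v_j)$ is at most $\mathbb Ef(g^2)$, where $g$ is a standard Gaussian scalar.

For a parameter $u>0$, set
$$\theta=(u/\tau)^{1/s},\qquad\theta_j=(u/\tau_j)^{1/s}\le\theta.$$
Note that $\theta_j$ does not depend on $g_j$.

**Lemma 7.** *We have*
$$1-P_{jj}=\frac1{1+uv_j(\lambda_j/\theta_j)^s},\qquad P_{jj}\le uv_j(\lambda_j/\theta)^s,\qquad\mathbb E\theta^2\le\frac{4u^{2/s}}{\ell^2}.$$

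*Proof.* The Sherman–Morrison formula gives $P_{jj}=w_j\tau_jv_j/(1+w_j\tau_jv_j)$, which is the first claim. By the Cauchy–Schwarz inequality, $B\preceq(1+w_j\tau_jv_j)B_j$. Hence $\tau\ge\tau_j/(1+w_j\tau_jv_j)$ and $P_{jj}\le w_j\tau v_j$, which is the second claim.

Let $i=\lfloor\ell/2\rfloor$, and let $B'$ be the compression of $B$ to the orthogonal complement of $g_1,\dots,g_i$. Then $\tau\ge\mathrm{Tr}(B'^{-1})\ge(\ell-i)^2/\mathrm{Tr}\,B'$. Since $\lambda_{i+1}\le2/\ell$,
$$\mathbb E\tau^{-1}\le\frac1{\ell-i}\sum_{j>i}\lambda_j^s\le(2/\ell)^s.$$
Jensen's inequality gives the third claim. □

Let $\sigma=s/2$, and define
$$H(c)=\sup_{y\ge1}\frac{y-1}{1+cy^\sigma},\qquad h(u)=\mathbb EH(ug^2),\qquad L=\sum_{j>k}P_{jj}(\theta^2-\lambda_j^2)_+.$$
The function $H$ is convex, being a supremum of convex functions.

**Lemma 8.** *Let $s\ge5$.*

*(a) $h(u)\lesssim1/(s\sqrt u)$.*

*(b) If $y_1\ge1$ and $u\sigma(1-1/y_1)y_1^\sigma\ge1$, then $1+h(u)\le y_1e^{9/s}$.*

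*Proof.* For $y\ge y_0\ge1$, convexity gives $y^\sigma\ge\sigma y_0^{\sigma-1}(y-y_0)$. Therefore
$$c\sigma(1-1/y_0)y_0^\sigma\ge1\quad\Longrightarrow\quad H(c)\le y_0-1. \tag{12}$$

(a) Since $y^\sigma\ge\sigma(y-1)$, we have $H(c)\le1/(c\sigma)$. For $c\le1$, take $y_0=(e^2/c)^{1/\sigma}$. Then $\sigma(1-1/y_0)\ge1$, so (12) gives
$$H(c)\le(e^2/c)^{1/\sigma}-1\le\frac5{2\sigma}(e^2/c)^{2/5},$$
where we used $\sigma\ge5/2$. Thus $H(c)\lesssim s^{-1}\min\{c^{-2/5},c^{-1}\}$, and
$$h(u)\lesssim\frac1{s\sqrt u}\int_0^\infty\min\{t^{-4/5},t^{-2}\}\,dt\lesssim\frac1{s\sqrt u}.$$

(b) Apply (12) with $c=ug^2$ and $y_0=y_1\max\{1,|g|^{-4/s}\}$. Since $\mathbb E\max\{1,|g|^{-4/5}\}\le5$, Jensen's inequality gives $\mathbb Ey_0\le y_15^{5/s}\le y_1e^{9/s}$. □

**Lemma 9.** *Let $s\ge5$, $0\le\alpha\le1$ and $k_\alpha=k+\alpha p$. Then*
$$\mathbb ED(A,P)+\alpha S(A)^2\le\big(k_\alpha(1+h(u))-\ell\big)\mathbb E\theta^2+\mathbb EL.$$

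*Proof.* Let $a_j=1$ for $j\le k$, $a_j=\alpha$ for $k<j\le\ell$, and $a_j=0$ otherwise. Using $\|P^\perp AP^\perp\|_F^2\le\mathrm{Tr}(P^\perp A^2)$ and $\mathrm{Tr}\,P=\ell$,
$$\begin{aligned}D(A,P)+\alpha S(A)^2&\le\sum_j(a_j-P_{jj})\lambda_j^2\\&=(k_\alpha-\ell)\theta^2+\sum_j(a_j-P_{jj})(\lambda_j^2-\theta^2)\\&\le(k_\alpha-\ell)\theta^2+\sum_ja_j(1-P_{jj})(\lambda_j^2-\theta^2)_++L.\end{aligned}$$
By Lemma 7 and $\theta_j\le\theta$, we have $(1-P_{jj})(\lambda_j^2-\theta^2)_+\le\theta_j^2H(uv_j)$. Conditioning on the other rows bounds its mean by $h(u)\mathbb E\theta_j^2\le h(u)\mathbb E\theta^2$. □

**Proposition 3.** *Let $A\succeq0$ with $\mathrm{Tr}\,A\le1$.*

*(a) Suppose $z\ge40$, $0\le\alpha\le1/2$ and $\epsilon\ge0$. With $u_\alpha=16e^5z^{-1}(k_\alpha/\ell)^{s/2}$,*
$$\mathbb ED(A,P)+\alpha S(A)^2\lesssim\min\Big\{\frac{u_\alpha F_\epsilon(A)^2}s+u_\alpha2^{-s}\epsilon+k\epsilon^2,\ \ \frac{u_\alpha^2}{sk}\Big\}.$$

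*(b) For every $q\ge1$, $\mathbb ED(A,P)\lesssim\psi F(A)+\psi^2$.*

*Proof.* Put $x_j=\lambda_j/\theta$. We repeatedly use the bound $x^a(1-x^2)_+\le2/(a+1)$ for $x,a\ge0$.

(a) Take $u=u_\alpha$ and $y_1=(\ell/k_\alpha)e^{-10/s}$. Since $z\ge40$, we have $s\ge80$ and
$$1/y_1\le e^{(10-z/2)/s}\le e^{-z/(4s)}.$$
Thus $\sigma(1-1/y_1)\ge z/16$. Also $uy_1^\sigma=16/z$, so Lemma 8(b) applies and gives $k_\alpha(1+h(u))\le\ell e^{-1/s}\le\ell-\ell/(2s)$. By Lemma 9,
$$\mathbb ED(A,P)+\alpha S(A)^2\le\mathbb E\Big[L-\frac{\ell\theta^2}{2s}\Big].$$

By Lemma 7, the $j$th term of $L$ is at most $uv_j\lambda_j^2x_j^{s-2}(1-x_j^2)_+$. If $\theta\le2\epsilon$, then $L\le\ell\theta^2\le4\ell\epsilon^2$. Otherwise, every $\lambda_j\le\epsilon$ has $x_j\le1/2$. In both cases,
$$L\lesssim k\epsilon^2+\frac us\sum_{j>k,\ \lambda_j>\epsilon}v_j\lambda_j^2+u2^{-s}\epsilon\sum_jv_j\lambda_j.$$
Taking expectations gives the first bound.

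For the second, let $V=\sum_jv_j\lambda_j$, so that $\mathbb EV^2\le3$. The same termwise estimate, with $\lambda_j^2=\theta\lambda_jx_j$, gives $L\le2u\theta V/s$. Maximizing over $\theta$,
$$L-\frac{\ell\theta^2}{2s}\le\frac{2u^2V^2}{s\ell}.$$

(b) If $z\ge40$, use (a) with $\alpha=\epsilon=0$. Since $u_0\asymp\rho$, the geometric mean of the two bounds is of order $\psi F(A)$.

If $z<40$, then $\psi\asymp1/(s\sqrt k)$ by (4). Suppose first that $s\ge5$. From $P_{jj}\le\sqrt{P_{jj}}\le\sqrt{uv_j}\,x_j^\sigma$ we get $\mathbb EL\lesssim\sqrt u\,F(A)^2/s$. Lemmas 7, 8(a) and 9, with $\alpha=0$, give
$$\mathbb ED(A,P)\lesssim\frac{u^{2/s}}{ks\sqrt u}+\frac{\sqrt u\,F(A)^2}s.$$
Choose $u^{-1/2}=\min\{1,\sqrt kF(A)+1/s\}$. Then $u\le s^2$, so $u^{2/s}\lesssim1$. Since $F(A)^2\le\lambda_{k+1}\le1/k$, we also have $u^{-1/2}\ge\sqrt kF(A)$. The claim follows.

Finally, let $s=3$ and take $u=1$. Lemma 7 gives $\lambda_j(1-P_{jj})\le\theta_jv_j^{-1/3}$. Hence
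$$\mathbb ED(A,P)\le\sum_j\lambda_j^2\,\mathbb E(1-P_{jj})\le\mathbb E|g|^{-2/3}\,\mathbb E\theta\lesssim1/k\asymp\psi^2.\qquad\square$$

### E.2. Combining the Two Errors

**Proof of the upper bound in Theorem 3:**

Apply Proposition 3(b) and (3) to $A=\hat\Sigma$, conditionally on the sample. By Lemma 1,
$$\Delta\lesssim m^{-1/2}+\psi. \tag{13}$$
This settles $p=0$. For $p\ge1$, it remains to prove $\Delta\lesssim\delta$, where $\delta=b+\psi$.

If $m^{-1/2}\le\psi$, this follows from (13). If $z<40$, then $\psi\gtrsim p/k^{3/2}$. In that case $m^{-1/2}=(bp/k^{3/2})^{1/2}\lesssim\delta$, and (13) again suffices. So assume
$$z\ge40,\qquad m<\psi^{-2}=s^2k/\rho^3.$$
By (3), it is enough to show that $\mathbb ED(\Sigma,P)\lesssim\delta F+\delta^2$.

Apply Proposition 3(a) to $\hat\Sigma$ with $\epsilon=2/m$, and average over the sample using Lemma 5. We have $u_\alpha\lesssim1$ and $k/m^2\le b^2$. By (4), we also have $2^{-s}/m\lesssim\rho^{3/2}/(sm)\le\psi b$. Therefore
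$$Y_\alpha\lesssim\delta^2+\min\Big\{\frac{u_\alpha F^2}s,\frac{u_\alpha^2}{sk}\Big\}.$$
Now $u_{1/2}\lesssim e^{-z/4}$. Since $(k_\alpha/k)^{s/2}\le e^{\alpha z}$, we also have $u_{1/z}\lesssim\rho$. Hence
$$Y_{1/2}\lesssim\delta^2+e^{-z/4}F^2/s,\qquad Y_{1/z}\lesssim\delta^2+\psi F. \tag{14}$$

We first use $\alpha=1/2$. By (9) and (14), $\bar R\lesssim F+\delta$. Since $p/k\ge1/s$, inequality (10) gives, for an absolute constant $c_3$,
$$\mathbb ED(\Sigma,P)\le c_3(\delta^2+\delta F)+\frac1s\big(c_3e^{-z/4}F^2-c_2\bar R^2\big).$$
This proves the claim if the last bracket is nonpositive, or if $e^{-z/4}F\le\delta$. In the remaining case,
$$\bar R\lesssim e^{-z/8}F,\qquad b\le\delta<e^{-z/4}F.$$

We then use $\alpha=1/z$. Here $\alpha p/k\le2/s$, so (4) gives $\alpha^2p^2m/k^3\le4\rho^{-3}\le4e^{6z}$. Thus $b_{1/z}\lesssim z^2b$. By (11) and (14),
$$\mathbb ED(\Sigma,P)\lesssim\delta^2+\psi F+\big(z^2e^{-z/8}+z^4e^{-z/4}\big)bF\lesssim\delta^2+\delta F.$$
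Together with (13), this gives $\Delta\lesssim\varepsilon_{\rm col}+\psi\asymp\varepsilon_{\rm col}+\varepsilon_{\rm pow}$. □
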